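# Composing Single-Agent Bandits to Incentivize Many Agents under Supply Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit algorithms are usually designed for one user, while platforms must share scarce incentives among many. We determine which preference models keep a square-root regret rate under such coupling: those that a single agent can learn at this rate when incentives carry posted prices. For fixed constraints, we turn any algorithms that select a near-best and a near-worst incentive at posted prices into an algorithm for the whole market. The reduction is black-box and oracle-efficient, and it tolerates hidden Markov preferences. It loses only logarithmic factors when the given algorithms spread their samples. For agents without state and constraints that change every round, posted-price regret $\sqrt{sT}$ yields regret $\tilde O(s\sqrt T)$ per agent for every preference class. We show that this squaring of $s$ is unavoidable.

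## 1 INTRODUCTION

A platform that offers discounts, badges or routes can draw on a large collection of bandit algorithms. Each exploits some structure in a user's preferences, and many find a good incentive after trying only a small part of the catalogue.

Fiez, Sekar, Zheng and Ratliff (2018) identified two reasons why this collection does not carry over to a population. Supply constraints prevent the platform from running one copy of an algorithm per user. In addition, preferences depend on a hidden state that past incentives have changed. They gave an algorithm for one case: unstructured stationary rewards under capacitated matching constraints. They asked for extensions to general optimization oracles and to constraints that vary in time.

Behind these questions lies a broader one. *Which single-agent learning guarantees survive in a market, and can the single-agent algorithms themselves be reused?*

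Ordinary learnability is not enough, because an agent's informative incentives may be taken by someone else. We show that the right test is to attach a known price to each incentive and ask the agent, alone, to learn its best purchase.

### 1.1 CONTRIBUTIONS AND ORGANIZATION

Consider $m$ agents, $K$ incentives and $T$ rounds. Each agent's mean rewards lie in an arbitrary class. The constraints are accessed through an $\alpha$-approximation oracle, and regret is measured against $\alpha$ times the optimum.

Section 2 shows that learnability at posted prices is necessary (Proposition 1). Section 3 gives a market-clearing routine. We then prove the following.

1. **Fixed constraints and hidden Markov agents (Section 4).** Suppose single-agent algorithms find an $\varepsilon$-best and an $\varepsilon$-worst purchase with $s/\varepsilon^2$ samples, at most $\kappa/\varepsilon^2$ per incentive. Used as black boxes, they give market regret $\tilde O(m\sqrt{\tau s\kappa T})$, where $\tau$ is the mixing time (Theorem 1). The dependence on $K$ is polylogarithmic, and no other complexity measure of the class appears.
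2. **Changing constraints (Section 5).** Learners that tolerate moving prices compose without loss: the market's regret is at most the sum of their regrets plus one (Theorem 2). For agents without state, regret $\sqrt{sT}$ at fixed prices implies regret $\tilde O(s\sqrt T)$ at moving prices (Theorem 3).
3. **Tightness (Section 5).** One class has regret $\tilde O(m\sqrt{sT})$ under all fixed constraints, but $\tilde\Omega(ms\sqrt T)$ under changing ones (Theorem 4).

Complete proofs are in Appendix B.

### 1.2 BACKGROUND AND RELATED WORK

Combinatorial semi-bandits are well understood for unstructured and linear rewards (Chen et al., 2016; Kveton et al., 2015; Wen et al., 2015). Niazadeh et al. (2021) convert offline optimizers into learners, whereas we convert single-agent learners into market learners. Hira et al. (2026) study Markovian bandits with unobserved states against pure policies.

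For general reward classes, optimism is controlled by the eluder dimension (Russo and Van Roy, 2013). This can be of order $K$ when our $s$ is polylogarithmic (Example 1). The closest work uses the star number (Foster et al., 2021a) or the decision-estimation coefficient (Foster et al., 2021b), together with a separate measure of estimation complexity. Theorem 3 follows the estimation-to-decisions scheme of the latter paper and of Foster and Rakhlin (2020). Its new point is that posted-price regret bounds both ingredients. Theorem 4 shows that the resulting product is necessary.

Our clearing routine builds on decomposition with approximation oracles (Carr and Vempala, 2002; Kakade et al., 2009; Hazan et al., 2018) and on randomized fixed points (Foster and Hart, 2021). Prices also appear in bandits with long-run budgets (Immorlica et al., 2019) and in learning stable outcomes (Jagadeesan et al., 2021).

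The exchangeability argument in Lemma 2 descends from the sampling lemma (Gärtner and Welzl, 2001) and its use in active learning (Kane et al., 2017). To our knowledge, using it to extract confidence bounds from an arbitrary bandit algorithm is new.

## 2 PRELIMINARIES

Each agent $a\in[m]$ receives an incentive $i\in[K]$ or the null option $0$. All reward and price vectors vanish at $0$. Let $\mathcal P=[m]\times[K]$ be the set of edges and $d=mK$.

An *assignment* $M\subseteq\mathcal P$ has at most one edge per agent, and we identify it with its indicator vector. The feasible assignments form a family $\mathcal M$ that is closed under deleting edges. Given weights $p\ge0$, an *$\alpha$-oracle* returns $M\in\mathcal M$ with $\langle p,M\rangle\ge\alpha\max_{M'\in\mathcal M}\langle p,M'\rangle$. The Hungarian method is a $1$-oracle for matchings. The greedy algorithm of Fiez et al. is a $1/3$-oracle for capacitated matchings.

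Each agent has a hidden state. Incentive $i$ yields a reward in $[0,1]$ whose law depends on the state, and moves the state by an unknown ergodic kernel $P_{a,i}$. Under option $0$ the state may move by any kernel. Agents evolve independently given the assignments.

We know an integer $\tau\ge1$ such that every $P_{a,i}$ is within total variation $1/4$ of stationarity after $\tau$ steps from any start. After $k$ steps the distance is then at most $2^{-\lfloor k/\tau\rfloor}$ (Levin et al., 2009).

Let $\mu_a(i)$ be the stationary mean reward. We assume $\mu_a\in F_a$ for a class $F_a\subseteq[1/4,3/4]^K$. On this range, Bernoulli divergences satisfy

$$\mathrm{kl}(b,b')\le6(b-b')^2.\tag{1}$$

An agent is *static* if its rewards are independent Bernoulli variables with means $\mu_a(i)$.

**Definition 1.** If $\mathcal M_t$ is the feasible family in round $t$ and $r_{a,t}$ are the rewards received, the regret is

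$$R_\alpha(T)=\mathbb E\sum_{t=1}^T\Big(\alpha\max_{M\in\mathcal M_t}\langle\mu,M\rangle-\sum_a r_{a,t}\Big).$$

Time is counted in rounds, not epochs.

### 2.1 LEARNING AT POSTED PRICES

The next two definitions concern one static agent with unknown mean vector $f\in F$.

**Definition 2.** The class $F$ is *$s$-priceable*, for $s\ge1$, if for every horizon $t$ and every known $p\in[0,\infty]^K$, some algorithm choosing options $i_1,\dots,i_t$ satisfies

$$\mathbb E\sum_{k=1}^t\Big(\max_i(f-p)(i)-(f-p)(i_k)\Big)\le\sqrt{st}\qquad\text{for all }f\in F.$$

**Definition 3.** An *$(s,\kappa)$-selector* for $F$, with $1\le\kappa\le s$, receives $\varepsilon\in(0,1]$, a menu $V\subseteq[K]$ and prices $p\in[0,1]^V$. It samples only incentives in $V$, at most $s/\varepsilon^2$ times in total and at most $\kappa/\varepsilon^2$ times each. For every $f\in F$, with probability at least $0.9$, it returns an option that maximizes $f-p$ over $V\cup\{0\}$ to within $\varepsilon$.

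Every $s$-priceable class has a $(101s,101s)$-selector. Set infinite prices outside $V$, run for $\lceil100s/\varepsilon^2\rceil$ rounds, and return the option played in a random round. Markov's inequality gives the guarantee. A selector for the reflected class $1-F$ finds a near-worst purchase.

**Proposition 1.** Consider fixed markets consisting of one static agent from $F$ and other agents with known rewards in $[0,1]$. If $R_1(t)\le\sqrt{st}$ is attainable in all such markets and for all $t$, then $F$ is $s$-priceable.

*Proof.* Forbid incentives of infinite price. For every other $i$, add $\lceil p(i)\rceil$ rivals with total reward $p(i)$, who can be served exactly when the agent does not receive $i$. The best assignment that gives option $i$ to the agent has value $(f-p)(i)$ plus a constant. So the market regret is at least the regret in Definition 2. ∎

### 2.2 TECHNICAL CHALLENGES

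There are two obstacles to a converse. The first is *access*. A selector chooses its own samples, but all agents may want the same incentive at once, and each switch disturbs their states. The second is *order*. Even perfect confidence sets can lead the platform to explore in the least informative order.

**Example 1 (Failure of optimism).** An agent has $f(i)=3/4$ for $i\ge z$ and $f(i)=1/4$ otherwise, with $z$ unknown. Incentive $i$ has one rival, whose known reward is $1/4+i/(8K)$. An optimistic platform offers the agent incentives $1,2,3,\dots$ in turn, since each failure rules out only one threshold. For $z=K$ it loses $\Omega(\min\{K,T\})$, even with noiseless feedback. Yet binary search within the menu is a selector with polylogarithmic $s$.

## 3 OFFLINE MARKET CLEARING

Let $\mathcal X=\{x\in\mathbb R_{\ge0}^{\mathcal P}:\sum_i x_{a,i}\le1\text{ for all }a\}$. A *demand* is any map $x:[0,B]^{\mathcal P}\to\mathcal X$. It need not be continuous or monotone, so an exact clearing price may not exist. We use a distribution over prices instead.

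> **Algorithm 1: Clear$(x(\cdot),B,\xi)$**
>
> 1. Set $p^1=0$ and $J=\lceil2mdB^2/\xi^2\rceil$.
> 2. For $j=1,\dots,J$, let $x^j=x(p^j)$ and let $M^j$ be the oracle's answer at $p^j$. Let $p^{j+1}$ be the projection of $p^j+\frac{\xi}{2m}(x^j-M^j)$ onto $[0,B]^{\mathcal P}$.
> 3. Let $\bar x$ and $\bar M$ be the averages of the $x^j$ and $M^j$. Put $y=\min\{\bar x,\bar M\}$ coordinatewise.
> 4. Return the sampler that picks $j$ uniformly and keeps each $e\in M^j$ with probability $y_e/\bar M_e$.

**Lemma 1.** The sampler produces feasible assignments with mean $y$. Moreover,

$$B\,\|\bar x-y\|_1\le S+\xi,\qquad\text{where } S=\frac1J\sum_j\langle p^j,x^j-M^j\rangle.$$

Thus demand can go unmet only if the agents pay more than the oracle's assignments are worth at the quoted prices.

## 4 ONLINE MATCHING: FIXED CONSTRAINTS

### 4.1 CONFIDENCE BOUNDS FROM A BLACK BOX

We never let a selector act in the market. Instead, we replay it on stored data to bound the rewards of incentives that the agent has not received.

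**Lemma 2.** Let $F$ have an $(s,\kappa)$-selector and let $f\in F$. Let $\rho\le1/2$ be a power of two and let $\beta\in(0,1/2)$. Suppose that for each $j$ in a set $E\subseteq[K]$ we know an interval of length $\rho$ containing $f(j)$.

Draw $N$ options independently from a distribution $q$. For each drawn incentive $i$, observe $n=O(\kappa\rho^{-2}\log(K/\beta))$ independent Bernoulli$(f(i))$ coins. With $O(K\log(K/\beta))$ runs of the selector, one can compute numbers $(U_j)_{j\in E}$ such that:

- (a) with probability at least $1-\beta$, $U_j\ge f(j)$ for all $j\in E$;
- (b) $\mathbb E\,q\big(\{j\in E:U_j>f(j)+\rho/4\}\big)\le C_0s/N+\beta$, where $C_0\ge1$ is an absolute constant.

*Proof (sketch).* Price every drawn incentive at its estimated value. Add an undrawn incentive $j$ at a trial price $\theta$, and fabricate its rewards with mean $\theta$. If $\theta$ is too low, a correct selector must either choose $j$ or sample it heavily. If $\theta$ is about right, $j$ is exchangeable with the drawn incentives, and the selector can single out only $O(s)$ of them. ∎

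### 4.2 ALGORITHM AND ANALYSIS

Put $\Lambda=\log_2(2mKT)$, $\beta=(2mKT)^{-6}$ and $\eta_0=\sqrt{\tau s\kappa/T}$. To obtain one *coin* on each edge of an assignment, hold the assignment for $\tau\lceil6\Lambda\rceil+1$ rounds. Then, for each edge, toss a coin whose bias is the last reward.

The algorithm keeps an interval $[u_e-w_e,u_e]$ for each edge. It addresses the order problem with an entropy bonus proportional to the width:

$$\varphi(x)=\langle u,x\rangle+\sum_e w_e\psi(x_e),\qquad\psi(z)=z(1-\ln z).$$

> **Algorithm 2: Select-and-Clear**
>
> Start with $u_e=3/4$, $w_e=1/2$, $Q=\mathcal X$ and $v=-\infty$. Repeat until round $T$:
>
> 1. *Plan.* Let $x$ maximize $\varphi$ over $Q$, and set $\Phi=\varphi(x)$. Run Algorithm 1 with constant demand $x$, $B=1$ and $\xi=1/T$. If some $j$ has $\langle p^j,x-M^j\rangle>1/T$, add the cut $\langle p^j,\cdot\rangle\le\langle p^j,M^j\rangle$ to $Q$ and repeat this step. Otherwise keep $y$ and its sampler.
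> 2. *Stop.* If $\langle u-w,y\rangle>v$, set $v$ to this value and save the sampler. If $\Phi-v\le12\Lambda m\eta_0$, draw one assignment from the saved sampler and hold it until the end.
> 3. *Explore.* Let $W=\langle w,y\rangle$ and $E_\rho=\{e:w_e=\rho\}$. Among powers of two $\rho\ge W/(2m)$, choose one maximizing $\rho\,y(E_\rho)$. Draw $N=\lceil8C_0sm/y(E_\rho)\rceil$ independent assignments from the current sampler. Hold each long enough to obtain $n$ coins per edge.
> 4. *Update.* Apply Lemma 2 to each agent to get upper bounds $U_e$ on $E_\rho$. Apply it to $1-F_a$, with flipped coins, to get lower bounds $L_e$. Wherever $U_e-L_e\le\rho/2$, set $u_e\leftarrow\min\{u_e,U_e\}$ and $w_e\leftarrow\rho/2$.

**Theorem 1.** Suppose every $F_a$ and $1-F_a$ has an $(s,\kappa)$-selector. For every fixed family $\mathcal M$ with an $\alpha$-oracle, and all hidden Markov dynamics with mixing time at most $\tau$, Algorithm 2 satisfies

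$$R_\alpha(T)=O\big(m\sqrt{\tau s\kappa T}\,\Lambda^6\big).$$

It makes $\mathrm{poly}(m,K,T)$ calls to the oracle and the selectors. It solves $\mathrm{poly}(m,K,T)$ explicit concave programs of polynomial size.

*Proof (sketch).* Call one execution of Steps 3 and 4 a *pass*. A pass with $W\approx\eta m$ lasts $\tilde O(\tau s\kappa/\eta^2)$ rounds and loses $\tilde O(\eta m)$ per round. The gap $\Phi-v$ is $\tilde O(\eta m)$, and the entropy bonus makes it fall by $\tilde\Omega(\eta m)$ in expectation. So each scale $\eta\ge\eta_0$ needs only polylogarithmically many passes. ∎

A selector that reads each incentive only to accuracy of order $\varepsilon$ has logarithmic $\kappa$. For static agents the bound is then $\tilde O(m\sqrt{sT})$. This is already the minimax order for $m$ unrelated bandits with about $s$ arms each.

Since $\kappa\le s$, every $s$-priceable class closed under $f\mapsto1-f$ has regret $\tilde O(ms\sqrt{\tau T})$.

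## 5 ONLINE MATCHING: CHANGING CONSTRAINTS

Now $\mathcal M_t$ and its oracle are revealed at the start of round $t$, and may depend on the past.

A *price taker* for agent $a$ maps its own history and the current prices $p_t\ge0$ to a distribution over options. It has regret $R_a$ if

$$\mathbb E\sum_{t=1}^T\Big(\max_i(\mu_a-p_t)(i)-r_{a,t}+p_t(i_t)\Big)\le R_a\tag{2}$$

whenever the prices are bounded and each $p_t$ is a possibly randomized function of everything before round $t$. An agent with known deterministic rewards has $R_a=0$.

**Theorem 2.** Given price takers with regrets $R_1,\dots,R_m$, there is a market algorithm that is feasible in every round and satisfies

$$R_\alpha(T)\le\sum_aR_a+1.$$

It makes $\mathrm{poly}(m,K,T)$ calls to the oracles and price takers.

This theorem uses only (2), bounded rewards, and independence of the agents given the assignments. Different agents may use different models, feedback and algorithms.

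It remains to relate moving prices to fixed ones.

**Theorem 3.** If $F$ is $s$-priceable, a static agent from $F$ has a price taker with regret $O(s\sqrt T\log^2(2KsT))$. Hence static agents from $s_a$-priceable classes admit $R_\alpha(T)=\tilde O\big(\sum_as_a\sqrt T\big)$ under arbitrary changing constraints.

Together with Proposition 1, this characterizes square-root learnability in markets, up to squaring $s$ and logarithmic factors. The squaring is necessary.

**Theorem 4.** For all integers $k\ge4$ and $T\ge k^2$, there is a class $F$ with $K=k^2$ such that:

- (a) $F$ is $O(k\log^2k)$-priceable, and both $F$ and $1-F$ have $(O(k\log^2k),O(\log k))$-selectors;
- (b) for a sequence of constraints known in advance, every algorithm for $m$ static agents from $F$ has $R_1(T)\ge mk\sqrt T/40$ on some instance.

By Theorem 1, the same agents have regret $\tilde O(m\sqrt{kT})$ under all fixed constraints. The construction splits the incentives into blocks, with later blocks encoding the best incentives of earlier ones. Any fixed menu can be learned from its last few members. A platform that receives the blocks in order must search each one afresh.

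## 6 CONCLUSION

Posted prices capture what a market demands of a single-agent learner. Fixed constraints cost only logarithmic factors for selectors that spread their samples, and hidden dynamics cost a further $\sqrt\tau$. Changing constraints can square the complexity and, up to logarithms, can do no worse.

Some limits remain. Theorem 1 needs a bound on $\tau$ and a selector for $1-F$, and we do not know whether its factor $\kappa$ is necessary. Its benchmark is $\alpha$ times the best stationary assignment, not the oracle's own value or the best dynamic policy. The price taker in Theorem 3 need not be computationally efficient.

## A NOTATIONAL TABLE

| Notation | Meaning |
|---|---|
| $m,K,T,d$ | agents, incentives, rounds, edges |
| $\mu_a,F_a,\tau$ | stationary rewards, their class, mixing time |
| $s,\kappa$ | total and per-incentive sample constants |
| $x,y$ | demanded and implemented marginals |
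| $u_e,w_e$ | upper bound and width for edge $e$ |
| $\Phi,v,W$ | optimistic value, certified value, $\langle w,y\rangle$ |
| $\Lambda,\eta_0$ | $\log_2(2mKT)$ and $\sqrt{\tau s\kappa/T}$ |

## B PROOFS

### B.1 PROOF OF LEMMA 1

The sampler deletes edges from feasible assignments, so it is feasible. It contains $e$ with probability $y_e$.

The prices follow projected gradient descent (Zinkevich, 2003) with step $\sigma=\xi/(2m)$ and gradients $M^j-x^j$, whose squared norms are at most $2m$. Fix $p\in[0,B]^{\mathcal P}$. Expanding $\|p^{j+1}-p\|^2$ and telescoping gives

$$\frac1J\sum_j\langle M^j-x^j,\,p^j-p\rangle\le\frac{dB^2}{2\sigma J}+\sigma m\le\xi.$$

Equivalently, $\langle\bar x-\bar M,p\rangle\le S+\xi$. Take $p_e=B$ where $\bar x_e>\bar M_e$, and $p_e=0$ elsewhere. ∎

### B.2 PROOF OF LEMMA 2

**Construction.** Let $\varepsilon=\rho/20$, and use the grid of spacing $\varepsilon$ from $1/4$ to $3/4$. Let $i_1,\dots,i_N$ be the draws and $V$ the set of drawn incentives.

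For $i\in V$, let $p(i)$ be the grid point nearest to the mean of $O(\rho^{-2}\log(K/\beta))$ of its coins. For the analysis, give each undrawn incentive an independent price generated in the same way. The full table $p$ is then independent of the draws. By Hoeffding's inequality, with probability at least $1-\beta/2$,

$$|p(i)-f(i)|\le\varepsilon\qquad\text{for all }i\in[K].\tag{3}$$

For $j\in E\cap V$, set $U_j=p(j)+\varepsilon$. Under (3), this lies in $[f(j),f(j)+2\varepsilon]$.

Split the remaining coins into $O(\log(K/\beta))$ batches, each with $\lceil\kappa/\varepsilon^2\rceil$ coins per drawn incentive. Say that a run of the selector *flags* $j$ if it returns $j$ or requests more than $1/(1200\rho^2)$ samples of $j$.

Take $j\in E\setminus V$ and a grid point $\theta$ within $\varepsilon$ of its interval. There are at most $23$ such points. For each batch, run the selector with accuracy $\varepsilon$, menu $V\cup\{j\}$, prices $p$ on $V$ and price $\theta$ on $j$. Answer requests in $V$ from the batch, and requests for $j$ with fabricated Bernoulli$(\theta)$ coins.

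*Accept* $\theta$ if fewer than half of the runs flag $j$. Let $U_j$ be the smallest accepted $\theta$ plus $3\varepsilon$, or $1$ if none is accepted.

**Fabrication changes little.** Whether $j$ is flagged depends on its coins only through the first $\lfloor1/(1200\rho^2)\rfloor$ of them. Also $|\theta-f(j)|\le2\rho$. By (1) and Pinsker's inequality, replacing fabricated coins by true ones changes the flag probability by at most $\sqrt{12/1200}=0.1$.

Given the draws and the prices, the runs for one pair $(j,\theta)$ are independent. By Hoeffding's inequality and a union bound over pairs, the following holds with probability at least $1-\beta/2$. Every pair whose flag probability with true coins is at least $0.9$ is rejected, and every pair for which it is at most $0.1$ is accepted. Assume this event and (3).

**Part (a).** Suppose $f(j)>\theta+3\varepsilon$. Every other option in the menu has net value at most $\varepsilon$, so $j$ is the only correct answer. With true coins it is flagged with probability at least $0.9$, and $\theta$ is rejected. Hence $U_j\ge f(j)$.

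**Part (b).** Draw one more option $i_0\sim q$. The expectation in (b) is the probability that $i_0\in E$ and $U_{i_0}>f(i_0)+\rho/4$.

Consider a run with true coins, prices $p$ and menu $\{i_0,\dots,i_N\}\setminus\{0\}$. It takes at most $400s/\rho^2$ samples, so it flags $O(s)$ incentives. Hence $O(s)$ indices $l\in\{0,\dots,N\}$ have an incentive $i_l$ that is flagged and drawn only once. The law of the run depends on the draws only through their set. By exchangeability,

$$\Pr(i_0\notin V\cup\{0\}\text{ and }i_0\text{ is flagged})=O(s/N).$$

Let $\pi$ be the probability that $i_0$ is flagged, given the draws and the prices. By Markov's inequality, $\Pr(i_0\notin V\cup\{0\},\ \pi>0.1)=O(s/N)$.

If $i_0\in E\setminus V$ and $\pi\le0.1$, then $\theta=p(i_0)$ is among the tested points by (3), and it is accepted. So $U_{i_0}\le f(i_0)+4\varepsilon<f(i_0)+\rho/4$. ∎

### B.3 PROOF OF THEOREM 1

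We may assume $\eta_0\le1$, since otherwise $R_\alpha(T)\le mT$ suffices. Let $M^*$ be optimal, with value $\mathrm{OPT}$.

**Removing the dynamics.** Suppose an assignment is held for a duration fixed at its start. Each agent's expected total reward then differs from its stationary value by at most $\sum_{k\ge0}2^{-\lfloor k/\tau\rfloor}=2\tau$. If $M_t$ is the assignment in round $t$ and $H$ is the number of holding periods, then

$$R_\alpha(T)\le\mathbb E\Big[\sum_t\big(\alpha\,\mathrm{OPT}-\langle\mu,M_t\rangle\big)+2\tau mH\Big].\tag{4}$$

Given the past at the start of the rounds that produce one coin per edge, these coins are independent and have biases within $\beta$ of the $\mu_e$. The algorithm's decisions depend on the rewards only through the coins. So the law of its decisions is within total variation $mT\beta$ of their law under exact independent coins. Since $\tau\le T$, this changes the right side of (4) by $O(1)$. We assume exact coins from now on.

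**Validity.** Call the intervals *valid* if $\mu_e\in[u_e-w_e,u_e]$ for all $e$. An update preserves validity when $L_e\le\mu_e\le U_e$, because then $\mu_e\ge U_e-\rho/2$. There are at most $T$ passes. By Lemma 2(a), validity fails with probability at most $2mT\beta$, which contributes $O(1)$ to (4). So we need only count passes that start with valid intervals.

The oracle's guarantee shows that $\alpha M^*$ satisfies every cut. Since $\psi\ge0$, valid intervals give

$$\Phi\ge\alpha\,\mathrm{OPT}.\tag{5}$$

**The gap is controlled by $W$.** When Step 1 ends, $S\le1/T$, so Lemma 1 gives $\|x-y\|_1\le2/T$. Also,

$$\Phi-\langle u-w,x\rangle=\sum_ew_ex_e(2-\ln x_e).$$

The terms with $x_e\ge1/(dT)$ sum to at most $2\Lambda\langle w,x\rangle\le2\Lambda(W+1/T)$. The others sum to at most $2\Lambda/T$, because $z(2-\ln z)$ increases on $[0,1]$. As $|u_e-w_e|\le1$, we obtain, after Step 2 updates $v$,

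$$\Phi-v\le\Phi-\langle u-w,y\rangle\le6\Lambda(W+1/T).\tag{6}$$

If the algorithm does not stop, then $W>2m\eta_0-1/T\ge m\eta_0$. In that case the right side of (6) is at most $12\Lambda W$.

**Halving widths lowers $\Phi$.** Ignore coordinates that vanish on all of $Q$. On the others $x_e>0$, since $\psi'(0+)=\infty$. Let $D(z,x)=z\ln(z/x)-z+x\ge0$. Then

$$\psi(z)=\psi(x)+\psi'(x)(z-x)-D(z,x).$$

First-order optimality of $x$ therefore gives

$$\varphi(z)\le\Phi-\sum_ew_eD(z_e,x_e)\qquad\text{for all }z\in Q.\tag{7}$$

Let $A$ be the set of edges halved in a pass. Since $\psi(z)\ge z$ and $u$ does not increase, the update lowers $\varphi(z)$ by at least $\sum_{e\in A}\rho z_e/2$. Furthermore,

$$\min_{z\ge0}\{D(z,x)+z/2\}=(1-\exp(-1/2))\,x\ge x/3.$$

Combining this with (7) and $x\ge y$, the pass lowers $\Phi$ by at least $Z=\rho\,y(A)/3$. Cuts never raise $\Phi$, and $v$ never decreases.

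**Expected progress.** Edges of width below $W/(2m)$ contribute at most $W/2$ to $W$. At most $\Lambda$ widths remain, so

$$\rho\,y(E_\rho)\ge W/(2\Lambda).\tag{8}$$

In particular, $y(E_\rho)\ge m/(\Lambda\sqrt T)\ge8m\beta$.

An edge of $E_\rho$ is halved if both $U_e$ and $L_e$ meet the accuracy $\rho/4$ of Lemma 2(b). Apply that bound twice to each agent, with $q$ the agent's marginal under $y$. The expected $y$-mass of $E_\rho\setminus A$ is at most

$$2m(C_0s/N+\beta)\le y(E_\rho)/2.$$

Hence, given the history before a pass with valid intervals, $\mathbb EZ\ge W/(12\Lambda)$. For this count we let a pass interrupted at round $T$ run to completion.

**Counting passes.** Say that a pass has *level* $\eta\in\{\eta_0,2\eta_0,\dots\}$ if $\eta m\le W<2\eta m$. At the first pass of level $\eta$, (6) gives $\Phi-v\le24\Lambda\eta m$. At the last, $\Phi-v$ is still positive and $Z\le\eta m$. So the values of $Z$ at this level sum to $O(\Lambda\eta m)$.

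Each pass of this level that starts with valid intervals has conditional mean $\mathbb EZ\ge\eta m/(12\Lambda)$. The expected number of such passes is therefore $O(\Lambda^2)$.

**Cost of a pass.** By (8), $N=O(s\Lambda\rho/\eta)$. Each assignment is held for $O(\tau\kappa\Lambda^2/\rho^2)$ rounds. Since $\rho\ge\eta/2$, the pass lasts $O(\tau s\kappa\Lambda^3/\eta^2)$ rounds.

Its length is fixed at its start, and its assignments have mean $y$. By (5), (6) and validity, the expected loss per round is

$$\alpha\,\mathrm{OPT}-\langle\mu,y\rangle\le24\Lambda\eta m.$$

Its holding periods add $2\tau mN=O(\tau ms\Lambda/\eta)$. So a pass contributes $O(m\tau s\kappa\Lambda^4/\eta)$ to (4). Summing over passes and levels gives

$$O(m\tau s\kappa\Lambda^6/\eta_0)=O\big(m\sqrt{\tau s\kappa T}\,\Lambda^6\big).$$

After stopping, the saved sampler has expected value at least $v\ge\alpha\,\mathrm{OPT}-12\Lambda m\eta_0$. This phase contributes at most $12\Lambda m\eta_0T+2\tau m$, which is within the claimed bound.

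**Computation.** Widths never fall below $\eta_0/4$. After a cut, every remaining $z\in Q$ has $\langle p^j,x-z\rangle>1/T$, so $\|x-z\|_2\ge1/(T\sqrt d)$. On $[0,1]$ we have $D(z,x)\ge(z-x)^2/2$. By (7), each cut lowers $\Phi$ by at least $\eta_0/(8dT^2)$.

Since $0\le\Phi\le2d$, there are polynomially many cuts. Each cut and each pass uses polynomially many calls. ∎

### B.4 PROOF OF THEOREM 2

Let $B=2mT$ and $\xi=1/T$. In round $t$, freeze the learners' histories. Let $x(p)$ collect their distributions when agent $a$ is quoted $p_a$. Run Algorithm 1 and draw an assignment with mean $y$.

We first describe an *ideal* process, which may violate the constraints. If agent $a$ is unassigned, give it incentive $i$ with conditional probability

$$\frac{\bar x_{a,i}-y_{a,i}}{1-\sum_{i'}y_{a,i'}}.$$

Call any such addition an *overdraft*. Its probability in this round is at most $\|\bar x-y\|_1$.

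The agent's option $i_a$ now has law $\bar x_a$, extended to option $0$. Draw an index $j_a$ with probability proportional to $x_a^{j_a}(i_a)$. Tell the learner that its prices were $p_a^{j_a}$ and its option was $i_a$, and give it the feedback.

Given the past, $j_a$ is uniform, and $i_a$ has law $x_a^{j_a}$ conditionally on $j_a$. Each learner therefore faces a price process to which (2) applies.

Let $M_t^*$ be optimal in $\mathcal M_t$. The maximum in (2) is nonnegative, so it is at least $\alpha$ times the net value of the agent's option in $M_t^*$. Summing (2) over agents gives

$$\mathbb E\sum_t\Big(\alpha\langle\mu,M_t^*\rangle-\sum_ar_{a,t}+\frac1J\sum_j\big(\langle p^j,x^j\rangle-\alpha\langle p^j,M_t^*\rangle\big)\Big)\le\sum_aR_a.$$

Since $\alpha\langle p^j,M_t^*\rangle\le\langle p^j,M^j\rangle$, the ideal regret is at most $\sum_aR_a-\mathbb E\sum_tS_t$.

The real algorithm follows the ideal process until the first overdraft. From that round on it plays the empty assignment, so it is always feasible. On this event the two regrets differ by at most $2mT=B$, and otherwise they agree. By Lemma 1, the expected difference is at most

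$$B\,\mathbb E\sum_t\|\bar x_t-y_t\|_1\le\mathbb E\sum_tS_t+1.$$

The terms in $S_t$ cancel. ∎

### B.5 PROOF OF THEOREM 3

The first lemma shows that priceability supplies an exploration distribution inside every menu.

**Lemma 3.** Let $F$ be $s$-priceable. For all $\bar f\in[1/4,3/4]^K$, $V\subseteq[K]$ and $\rho\in(0,1]$, there is a distribution $\nu$ on $V\cup\{0\}$ such that, for all $f\in F$,

$$\max_{i\in V}(f-\bar f)(i)\ge\rho\quad\Longrightarrow\quad\mathbb E_\nu(f-\bar f)^2\ge\frac{\rho^2}{640s}.$$

*Proof.* Let $t=\lceil9s/\rho^2\rceil\le10s/\rho^2$. Take the algorithm of Definition 2 for prices $\bar f$ on $V$ and $\infty$ elsewhere. All reward sequences have positive probability, so it almost surely never leaves $V\cup\{0\}$. Let $\nu$ be its average distribution of play when the means are $\bar f$.

Let $g=f-\bar f$ with $\max_Vg\ge\rho$, and suppose $t\,\mathbb E_\nu g^2\le1/64$. By (1), the chain rule and Pinsker's inequality, the laws of the run under $\bar f$ and $f$ are within total variation $1/4$.

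Under $\bar f$, the sum $\sum_k|g(i_k)|$ has mean at most $\sqrt t/8$. It is therefore at most $\sqrt t/2$ with probability at least $3/4$ under $\bar f$, and at least $1/2$ under $f$. The sum in Definition 2 is always nonnegative, so

$$\sqrt{st}\ge\tfrac12\big(t\rho-\sqrt t/2\big).$$

This gives $\rho\sqrt t<3\sqrt s$, a contradiction. Hence $\mathbb E_\nu g^2>1/(64t)\ge\rho^2/(640s)$. ∎

The second lemma shows that priceability also limits the size of the class. Its counting step is that of Alon et al. (1997).

**Lemma 4.** If $F$ is $s$-priceable and $\delta\in(0,1]$, then $F$ has a $\delta$-net $G\subseteq F$ in the maximum norm with $\ln|G|=O(s\log^3(2Ks/\delta))$.

*Proof.* Let $G$ be a maximal subset of $F$ with pairwise distances above $\delta$. Round its members down to the grid $1/4+\gamma\mathbb Z$, where $\gamma=\delta/(100\sqrt s)$. There are $b\le1/\gamma$ levels. Any two rounded vectors differ by at least $\delta/2$ in some coordinate.

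A *cube* of a family of rounded vectors consists of a set of coordinates and, for each, a low and a high level at least $\delta/2$ apart, such that every low/high pattern occurs in the family.

*Cubes have few coordinates.* Let $V$ be the coordinates of a cube whose gaps lie in $[\rho,2\rho)$, where $\rho\ge\delta/2$. Let $\bar f$ equal the low levels on $V$. For each $j\in V$, some $f\in G$ has $(f-\bar f)(j)\in[\rho,3\rho]$ and $|f-\bar f|\le\gamma$ on the rest of $V$. Lemma 3 gives

$$9\rho^2\nu(j)+\gamma^2\ge\rho^2/(640s).$$

Since $\gamma^2\le\rho^2/(2500s)$, we get $\nu(j)\ge1/(8000s)$, so $|V|\le8000s$. Summing over dyadic $\rho$, every cube has at most $c=O(s\log(2/\delta))$ coordinates. There are thus at most $(1+Kb^2)^c$ cubes.

*Large families have many cubes.* We claim that a subfamily of size at least $(3Kb^2)^h$ has at least $2^h$ cubes. For $h=0$, take the empty cube.

For $h\ge1$, split the subfamily into pairs, discarding at most one vector. Label each pair by a coordinate where it differs by at least $\delta/2$, together with its two levels there. At least $(3Kb^2)^{h-1}$ pairs share a label, with coordinate $i$ say.

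The low members of these pairs form a family with at least $2^{h-1}$ cubes, none of which uses $i$. The same holds for the high members. A cube of either family is a cube of the whole. A cube of both yields a further cube by adding $i$. This proves the claim.

It follows that $\ln|G|\le(1+c\log_2(1+Kb^2))\ln(3Kb^2)$. ∎

**Estimation.** Let $L=\log(2KsT)$, and let $G$ be the net for $\delta=T^{-1/2}$. For square loss on $[0,1]$, the exponentially weighted average with rate $1/2$ has cumulative loss at most $2\ln|G|$ above that of every member of $G$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3).

Let $\bar f_t$ be this average, updated whenever an incentive is played. Comparing with a member of $G$ within $\delta$ of $f$ and taking expectations gives

$$\mathbb E\sum_t(f-\bar f_t)(i_t)^2\le2\ln|G|+1=O(sL^3).\tag{9}$$

**Decisions.** Let $\varepsilon=\min\{1,sL/\sqrt T\}$ and $\ell=\lfloor\log_2(1/\varepsilon)\rfloor$. In round $t$, let $\hat\imath$ maximize $\bar f_t-p_t$, and put

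$$\Delta(i)=(\bar f_t-p_t)(\hat\imath)-(\bar f_t-p_t)(i).$$

For $j=1,\dots,\ell$, let $\rho_j=2^j\varepsilon$ and $V_j=\{i\in[K]:\Delta(i)\le2\rho_j\}$. Let $\nu_j$ be the distribution of Lemma 3 for $(\bar f_t,V_j,\rho_j)$, with its mass at $0$ moved to $\hat\imath$. Play from the distribution $x$ that gives weight $2^{-j}$ to $\nu_j$ and the remaining weight to $\hat\imath$.

Let $g=f-\bar f_t$, and let $i^*$ maximize $f-p_t$. The expected regret of the round is

$$\mathbb E_x\Delta-\mathbb E_xg+\big(g(i^*)-\Delta(i^*)\big).$$

We have $\mathbb E_x\Delta\le2\ell\varepsilon$ and $-\mathbb E_xg\le\varepsilon+\mathbb E_xg^2/\varepsilon$.

Suppose the last bracket is at least $2\varepsilon$. Then $\rho_j\le g(i^*)<2\rho_j$ for some $1\le j\le\ell$. Moreover $i^*\in V_j$, because $\Delta(i^*)\le g(i^*)$. Lemma 3 gives

$$\mathbb E_xg^2\ge2^{-j}\frac{\rho_j^2}{640s}\ge\frac{\varepsilon\,g(i^*)}{1280s}.$$

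In all cases, the regret of the round is at most $(2\ell+3)\varepsilon+(1281s/\varepsilon)\,\mathbb E_xg^2$.

If $\varepsilon<1$, summing and using (9) gives $O(TL\varepsilon+s^2L^3/\varepsilon)=O(s\sqrt TL^2)$. If $\varepsilon=1$, the learner plays $\hat\imath$ and loses at most $1$ per round, and $T\le sL\sqrt T$. The statement for markets follows from Theorem 2. ∎

### B.6 PROOF OF THEOREM 4

**The class.** Let $t_0=\lfloor T/k\rfloor$ and $\lambda=\sqrt{k/t_0}/16\le1/16$. Index the incentives by $(b,j)\in[k]^2$, and call $b$ the *block*. For $z\in[k]^k$, set

$$f_z(b,j)=\tfrac12+\lambda\,h_{b,j}(z_1,\dots,z_{b-1})+2\lambda\,\mathbf 1\{z_b=j\},$$

where the $h_{b,j}$ are $\{0,1\}$-valued functions. Let $F=\{f_z\}$. The value $f_z(b,j)$ determines the bit $h_{b,j}$.

Put $n_0=\lceil4k\log_2k\rceil$ and $\ell=\lceil8\log_2k\rceil$. We choose the bits so that the following holds.

> (∗) For every $b$ and every set of $n_0$ incentives in blocks after $b$, there are no $\ell$ vectors $z$ with distinct prefixes $(z_1,\dots,z_b)$ whose bits agree on that set.

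Choose all values of all the $h_{b,j}$ independently and uniformly. Vectors with distinct prefixes have independent bits in later blocks. So (∗) fails with probability at most

$$k\cdot k^{2n_0}\cdot k^{k\ell}\cdot2^{-(\ell-1)n_0}\le k\,2^{\,n_0-\ell n_0/2}<1.$$

**Every menu is easy.** We show that $O(k\log k)$ exact readings within a menu $V$ determine $f_z$ on $V$. If $|V|\le n_0$, read all of $V$.

Otherwise, read the last $n_0$ members of $V$ in block order. Let $b+1$ be the earliest block that they meet, and read the rest of $V$ in that block. By (∗), fewer than $\ell$ prefixes $(z_1,\dots,z_b)$ remain possible. Each determines $f_z$ on blocks $1,\dots,b$. While two of them disagree at a member of $V$ in these blocks, read that member, which eliminates at least one. The total is at most $n_0+k+\ell$ readings.

The four possible values are $\lambda$ apart. With $O(\lambda^{-2}\log(k/\delta))$ samples per reading, all readings are correct with probability at least $1-\delta$.

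**Part (a).** Define the *proxy* of incentive $i$ as $1/2-p(i)$, and that of option $0$ as $0$. Each net value lies between its proxy and its proxy plus $3\lambda$.

For $\varepsilon\ge3\lambda$, a selector can return the best proxy without sampling. For $\varepsilon<3\lambda$, it uses the procedure above with $\delta=0.1$. This gives $s=O(k\log^2k)$ and $\kappa=O(\log k)$. The class $1-F$ is handled in the same way.

For priceability at horizon $t$, keep only the options whose proxy is within $3\lambda$ of the best proxy. They include an optimal option, and each loses at most $6\lambda$ per round. Let $\omega=\max\{1,\lambda^2t\}$. Learn $f_z$ on this menu with $\delta=1/\omega$, using

$$n_1=O\big(\lambda^{-2}k\log k\,\log(k\omega)\big)$$

samples, and then play the apparently best kept option. The regret is at most $6\lambda\min\{t,n_1\}+6\lambda t/\omega$.

The second term is at most $6\sqrt t$. If $\omega\le k^3$, the first is at most $6\lambda\sqrt{tn_1}=O(\sqrt{kt}\log k)$. If $\omega>k^3$, it is at most

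$$6\lambda n_1=O\big(\sqrt{t/\omega}\;k\log k\,\log(k\omega)\big)=O(\sqrt t).$$

**Part (b).** Divide time into $k$ periods of length $t_0$. In period $b$, each agent may receive any incentive of block $b$, and no other. In leftover rounds, only the empty assignment is feasible. Draw the agents' vectors $z$ independently and uniformly.

We use the change of measure of Auer et al. (2002). Fix an agent and a period $b$, and condition on its $z_1,\dots,z_{b-1}$. The earlier history and the other agents' parameters are independent of $z_b$.

Let $N_j$ count this agent's plays of $(b,j)$. Let $\mathbb E_j$ refer to $z_b=j$, and let $\mathbb E_0$ refer to the model without the term $2\lambda$ in block $b$. By (1) and Pinsker's inequality,

$$\mathbb E_jN_j\le\mathbb E_0N_j+t_0\sqrt{12\lambda^2\,\mathbb E_0N_j}.$$

Averaging over $j$ and using $\sum_j\mathbb E_0N_j\le t_0$ gives

$$\frac1k\sum_j\mathbb E_jN_j\le\frac{t_0}k+t_0\sqrt{\frac{12}{256}}\le\frac{t_0}2.$$

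Every available option other than $(b,z_b)$ loses at least $\lambda$. Summing over periods and agents, the average regret is at least

$$mk\lambda t_0/2=mk\sqrt{kt_0}/32\ge mk\sqrt T/40,$$

where we used $kt_0\ge T-k\ge3T/4$. ∎
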